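\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\wh}{\widehat}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[SLD characterize the explosive CIR process]{Sharp large deviations in powers of $1/T$ characterize the explosive Cox-Ingersoll-Ross process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We let the dimensional parameter of an explosive Cox-Ingersoll-Ross process depend on the state, and we obtain to all orders the sharp large deviations of the maximum likelihood estimator of the drift. Unless the dimension is constant, the power of $T$ in front of the exponential moves with the threshold and logarithms enter the expansion.
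\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be the nonnegative strong solution of
\begin{equation}\label{sde}
\dd X_t=(\delta(X_t)+bX_t)\dd t+2\sqrt{X_t}\dd B_t,\qquad X_0=0,
\end{equation}
where $B$ is a Brownian motion, the function $\delta$ is known and $b>0$ is unknown. For constant $\delta$, this is the explosive Cox-Ingersoll-Ross (CIR) process of dimension $\delta$. In general, it is a branching diffusion whose immigration rate depends on the population size. We assume throughout that $\delta:[0,\infty)\to(0,\infty)$ is Lipschitz and that, for every $N$,
\begin{equation}\label{hyp}
\delta(x)=\delta_\infty+\sum_{j=1}^N\delta_jx^{-j}+\cO(x^{-N-1})\quad\text{as }x\to\infty,\qquad\text{with }\delta_\infty>0 .
\end{equation}
For instance, $\delta$ may be constant outside a compact set. Write $\dP_b$ for the law of $X$. By Girsanov's theorem, on the time interval $[0,T]$,
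\begin{equation}\label{gir}
\frac{\dd\dP_b}{\dd\dP_0}=\exp\left[\frac b4\Big(X_T-\int_0^T\delta(X_t)\dd t\Big)-\frac{b^2}{8}\int_0^TX_t\dd t\right].
\end{equation}
The maximum likelihood estimator (MLE) of $b$ is therefore
$$\wh b_T=\frac{X_T-\int_0^T\delta(X_t)\dd t}{\int_0^TX_t\dd t}.$$

A sharp large deviation principle (SLDP) describes a tail probability of $\wh b_T$ by an asymptotic series
\begin{equation}\label{form}
c\,T^{\theta}e^{-TI}\left[1+\frac{c_1}{T}+\frac{c_2}{T^2}+\cdots\right].
\end{equation}
The prototype is the theorem of Bahadur and Rao \cite{BaR} on sample means, where $\theta=-1/2$. For the drift of the Ornstein-Uhlenbeck process, such series were found by Bercu and Rouault \cite{BRo} in the stable case and by Bercu, Coutin and Savy \cite{BCS} in the other cases; see also \cite{BRi}. Zani \cite{Z} treated the non-explosive CIR process. The closest work to ours is that of du Roy de Chaumaray \cite{dR} on the explosive CIR process. It shows that, for $d>b$, the probability $\dP_b(\wh b_T\ge d)$ has the form \eqref{form} with
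$$I=\frac{\delta(2d-b)}2\qquad\text{and}\qquad\theta=\frac\delta2-1 .$$
The Ornstein-Uhlenbeck process corresponds to $\delta=1$, where this exponent cannot be told apart from the classical one. All these results start from a closed formula for a Laplace transform. In \cite{dR}, the dimension enters because that formula is the $\delta$-th power of the one for $\delta=1$.

We ask what the exponent $\delta/2$ measures, and whether \eqref{form} survives when this algebraic structure is lost. Suppose for example that $\delta$ is modified on $[1,2]$ only. The process leaves this interval for good after a finite time, and the equation is unchanged near both boundaries. One might expect only $I$ and the constants to change.

This is not what happens. We expand the tails of the MLE to all orders, for every threshold $d\ne b$ and every $\delta$ as above. The number $\delta/2$ is replaced by $\lambda(b)/b$, where $\lambda(b)$ is the rate at which $X$ escapes from bounded sets; for the right tail, this ratio is taken at $2d-b$. The coefficients $c_n$ become polynomials in $\log T$. We also prove a converse: in the family \eqref{sde}, the CIR process is the only one for which the exponent does not move, and the only one without logarithms.

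Spectral methods for large deviations are classical for additive functionals of ergodic processes \cite{KM,FS}. The new difficulty here is that the amplitude attached to the principal eigenvalue is singular, with an order that varies with the Laplace variable. The ratio $\lambda(b)/b$ is an analogue of the Schr\"oder exponent of a Galton-Watson process, see \cite{NV}. Our high-frequency bound follows ideas used for skew-symmetric perturbations of self-adjoint operators \cite{GGN,W}. The converse uses the Phragm\'en-Lindel\"of principle in the manner of inverse spectral theory \cite{Be}.

The results are stated in Section 2 and proved in Section 3, up to four lemmas which are established in Section 4.

\section{Main results}

Let $\delta_->0$ and $\delta_+$ be the infimum and the supremum of $\delta$, and set
$$m(x)=x^{\delta(0)/2-1}\exp\int_0^x\frac{\delta(y)-\delta(0)}{2y}\dd y,\qquad Lf=2xf''+\delta f'=\frac{(2xmf')'}{m}.$$
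For $b>0$, consider on $\mathbb L^2(m)$, with the condition $xmf'\to0$ at the origin, the operator
$$\cH_b=-L+\frac b4\,\delta(x)+\frac{b^2}{8}\,x .$$
Multiplication by $e^{-bx/4}$ conjugates it to minus the generator of \eqref{sde}. Let $\lambda(b)$ be its lowest eigenvalue, $\psi_b>0$ the eigenfunction with $\psi_b(0)=1$, and $\pi_b$ the probability measure proportional to $\psi_b^2m\dd x$. We define
$$\nu(b)=\frac{\lambda(b)}b,\qquad b^*=-\frac{\pi_b(\delta)}{\pi_b(x)},\qquad K(b)=\lim_{x\to\infty}\frac{x^{1-\nu(b)}e^{bx/4}\psi_b(x)m(x)}{\int\psi_b^2m}.$$
Lemmas \ref{op} and \ref{tail} show that these objects exist and that $0<K(b)<\infty$. For $d<b$, put $w(x)=\delta(x)+dx$ and
$$\tau(b,d)=\frac{b\,\pi_b(w)}{b-d},\qquad\gamma(b,d)=\frac{\delta_\infty-\pi_b(\delta)}{b}-\frac{4d\,\nu'(b)}{b-d}.$$
Finally, when $8ds<b^2$, let $\Lambda(s)$ be the lowest eigenvalue of $\cH_b-sw$.

\begin{thm}\label{SLDP}
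Let $b>0$. The following expansions hold for every $p\ge1$ as $T\to\infty$. In each of them, $P_n$ is a polynomial of degree at most $n$ which depends only on $\delta$, $b$ and $d$.
\begin{enumerate}[label=(\roman*)]
\item If $d<b^*$, then $\Lambda$ has a unique maximum point $s_0>0$, and there are constants $c>0$ and $c_n$ such that
$$\dP_b(\wh b_T\le d)=\frac{c\,e^{-T\Lambda(s_0)}}{\sqrt T}\left[1+\sum_{n=1}^p\frac{c_n}{T^n}+o(T^{-p})\right].$$

\item If $d>b$, then, with $\lambda,\nu,K$ evaluated at $2d-b$ and $\tau,\gamma$ at $(2d-b,d)$,
$$\dP_b(\wh b_T\ge d)=\frac{2(2d-b)K}{(d-b)^2}\,(\tau T)^{\nu-1}e^{-\lambda T}\left[1+\sum_{n=1}^p\frac{P_n(\log T)}{T^n}+o(T^{-p})\right].$$
The coefficient of $\log T$ in $P_1(\log T)$ is $(\nu-1)\gamma/\tau$.

\item If $b^*<d<b$, then, with $\lambda,\nu,K$ evaluated at $b$ and $\tau,\gamma$ at $(b,d)$, there is a constant $D$ such that
$$\dP_b(\wh b_T\le d)=\frac K\nu\,(\tau T)^{\nu}e^{-\lambda T}\left[1+\sum_{n=1}^p\frac{P_n(\log T)}{T^n}+\frac D{T^\nu}+o(T^{-p})\right].$$
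The coefficient of $\log T$ in $P_1(\log T)$ is $\nu\gamma/\tau$.

\item If $d=b^*$, then, with $\lambda,\nu,K$ evaluated at $b$ and $\sigma^2=-\Lambda''(0)>0$, there are constants $D_n$ such that
\begin{multline*}
\dP_b(\wh b_T\le d)=\frac{K\,\Gamma(\nu)}{2\Gamma(1+\nu/2)}\left(\frac{b^2\sigma^2T}{2(b-d)^2}\right)^{\nu/2}e^{-\lambda T}\\
\times\left[1+\sum_{n=1}^p\frac{P_n(\log T)}{T^{n/2}}+\sum_{n=0}^p\frac{D_n}{T^{(\nu+n)/2}}+o(T^{-p/2})\right].
\end{multline*}
\end{enumerate}
\end{thm}

\begin{thm}\label{rigid}
The function $\nu$ is real analytic on $(0,\infty)$, and
$$\delta_-\le2\nu\le\delta_+,\qquad\lim_{b\to0}2\nu(b)=\delta_\infty,\qquad\lim_{b\to\infty}2\nu(b)=\delta(0).$$
\begin{enumerate}[label=(\roman*)]
\item If $\delta$ is constant, then $\nu=\delta/2$, all the $P_n$ are constant and $D=D_n=0$.
\item If $\delta$ is not constant, then $\nu$ is constant on no interval and $\lambda$ is affine on no interval. Moreover, in parts (ii) and (iii) of Theorem \ref{SLDP}, the coefficient of $(\log T)/T$ is nonzero for Lebesgue almost every $(b,d)$. For these pairs, no expansion of the form \eqref{form} holds.
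\end{enumerate}
\end{thm}

For example, if $\delta(x)=1+3x/(1+x)$, the power of $T$ in Theorem \ref{SLDP}(ii) takes every value in $(-1/2,1)$ as $b$ and $d$ vary.

\begin{rem}
For constant $\delta$, we have $\psi_b=e^{-bx/4}$, $b^*=-b$, $K=(b/2)^{\delta/2}/\Gamma(\delta/2)$ and $\tau=\delta(b+d)/(b-d)$. Theorem \ref{SLDP}(ii) is then Theorem 2.2(ii) of \cite{dR}, with the same constant. Parts (iii) and (iv) give, for $|d|<b$,
$$\dP_b(\wh b_T\le d)\sim\left(\frac{\delta bT}{2}\,\frac{b+d}{b-d}\right)^{\delta/2}\frac{e^{-\delta bT/2}}{\Gamma(1+\delta/2)},\qquad\dP_b(\wh b_T\le-b)\sim\frac{(\delta bT/8)^{\delta/4}e^{-\delta bT/2}}{2\Gamma(1+\delta/4)}.$$
The arXiv versions of \cite{dR} and, for $\delta=1$, of \cite{BCS} display the powers $T^{\delta/2-1}$ and $T^{\delta/4-1/2}$ instead. These need to be corrected: the tilting parameter used there tends to zero, so the factor called $B_T$ is of order one. As a check, the probability is nondecreasing in $d$, and the Gamma law of $X_T$ gives the power $T^{\delta/2}$ at $d=0$.
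\end{rem}

\begin{rem}
The proof of Theorem \ref{SLDP}(ii) works for every real $b$ and every $d>\max(b,0)$. The moving exponent and the logarithms thus occur in the ergodic case too.
\end{rem}

\begin{rem}
The following picture is not used in the proofs. In case (iii), the process stays at bounded levels with occupation law $\pi_b$, and then climbs to a level of order $T$. The climb takes a time $r\approx b^{-1}\log T$ and costs nothing, which explains the factor $e^{\lambda r}=T^\nu$. For $d=0$, the event is $X_T\le\int_0^T\delta(X_t)\dd t$, and the integral is about $\pi_b(\delta)(T-r)+\delta_\infty r=\tau T+\gamma\log T$.
\end{rem}

\section{Proof of the main results}

The letters $c$ and $C$ denote positive constants which may change from line to line, and $\cO(T^{-\infty})$ means $\cO(T^{-M})$ for every $M$. We write $\|\cdot\|$ for the norm of $\mathbb L^2(m)$ and $\langle f,g\rangle=\int fgm\dd x$, without complex conjugation.

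\subsection{Laplace transform}

Fix $b>0$ and $d<b$. The difference $\wh b_T-d$ has the sign of
$$\cS_T=X_T-\int_0^Tw(X_t)\dd t .$$
The function $w$ is constant only if $\delta$ is constant and $d=0$. In that case $bX_T/(e^{bT}-1)$ has the $\chi^2_\delta$ law, which gives Theorem \ref{SLDP}(iii) with $P_n=0$ and $D=0$. From now on, $w$ is not constant.

For $z$ in $\Omega=\{z\in\mathbb C:8d\Re z<b^2\}$, put
$$\alpha=\frac b4-z,\qquad\beta=\sqrt{b^2-8dz},\qquad k=\frac\beta4-\alpha,\qquad V_z(x)=\alpha\,\delta(x)+\frac{\beta^2}{8}x,$$
where $\Re\beta>0$. Since $\Re\sqrt u\ge\sqrt{\Re u}$ for $\Re u>0$, we have
\begin{equation}\label{k}
k(0)=0,\qquad k'(0)=\frac{b-d}{b}>0,\qquad\Re k(z)\ge k(\Re z).
\end{equation}
Let $\dE_{0,x}$ refer to the process with $b=0$ started at $x$, and let
$$Q^z_tf(x)=\dE_{0,x}\Big[e^{-\int_0^tV_z(X_u)\dd u}f(X_t)\Big],\qquad H_z=-L+V_z=\cH_b-zw .$$
By \eqref{gir}, whenever the expectations converge absolutely,
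\begin{equation}\label{Phi}
\Phi_T(z):=\dE_b\big[e^{-z\cS_T}\big]=Q_T^z(e^{\alpha x})(0).
\end{equation}

\begin{lem}\label{op}
The operators $H_z$, $z\in\Omega$, form a holomorphic family with compact resolvent, and $Q_t^z=e^{-tH_z}$. For every $R$, the operator $Q^z_1$ maps $\mathbb L^2(m)$ into $C[0,R]$, with a norm that is bounded when $\Re z$ is bounded. For real $s\in\Omega$, the eigenvalue $\Lambda(s)$ is simple and has a positive eigenfunction. Near $s$, they extend holomorphically to an eigenvalue $\Lambda(z)$ and an eigenfunction $\phi_z$ of $H_z$, both in $\mathbb L^2(m)$ and in $C[0,R]$, with $\phi_z(0)=1$ and $xm\phi_z'\to0$ at the origin. The function $\lambda$ is real analytic.
\end{lem}

For $z$ near a real point of $\Omega$, we set
$$\eta_z(x)=\frac{e^{\beta x/4}\phi_z(x)m(x)}{\langle\phi_z,\phi_z\rangle},\qquad\nu_z=\frac{\Lambda(z)+k\delta_\infty}{\beta}.$$
Note that $\phi_0=\psi_b$ and $\nu_0=\nu(b)$.

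\begin{lem}\label{tail}
Each real point of $\Omega$ has a neighbourhood on which there are holomorphic functions $a_j$ such that, for every $N$, uniformly in $z$ and in $x\ge1$,
$$\eta_z(x)=x^{\nu_z-1}\Big[\sum_{j<N}a_j(z)x^{-j}+\cO(x^{-N})\Big].$$
We have $a_0(z)>0$ for real $z$, and $a_0(0)=K(b)$. If $\nu(b)=1$, then $a_1(0)=0$.
\end{lem}

In particular $w\phi_s\in\mathbb L^2(m)$ for real $s$. Let $g$ be its component orthogonal to $\phi_s$. It is nonzero because $w$ is not constant. The first and second order perturbation formulas give
\begin{equation}\label{pert}
\mu:=-\Lambda'(0)=\pi_b(w),\qquad\lambda'(b)=\frac{\pi_b(\delta+bx)}4,\qquad\Lambda''(s)=-2\frac{\langle g,(H_s-\Lambda(s))^{-1}g\rangle}{\langle\phi_s,\phi_s\rangle}<0.
\end{equation}
Thus $\mu$ has the sign of $d-b^*$, and $\mu=k'(0)\tau$. Pairing the identity $H_se^{-\beta x/4}=(\alpha+\beta/4)\,\delta\,e^{-\beta x/4}$ with $\phi_s$, we obtain
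\begin{equation}\label{mean}
\Lambda(s)=\Big(\alpha+\frac\beta4\Big)\frac{\langle\phi_s,\delta e^{-\beta x/4}\rangle}{\langle\phi_s,e^{-\beta x/4}\rangle}.
\end{equation}
At $s=0$, this gives $\delta_-\le2\nu(b)\le\delta_+$. If $d<b^*$, then $d<0$ and $\Lambda'(0)>0$, and \eqref{mean} shows that $\Lambda(s)\to-\infty$ as $s\to\infty$. Hence $\Lambda$ has a unique maximum point $s_0>0$, and $k(s_0)>s_0$. If $d\ge b^*$, we put $s_0=0$.

Fix a small $\varepsilon>0$, and let $\cC_T$ be the segment from $s-i\varepsilon$ to $s+i\varepsilon$, where $s=s_0+1/T$. By \eqref{pert},
\begin{equation}\label{gauss}
\big|e^{T(\Lambda(s_0)-\Lambda(s+i\xi))}\big|\le Ce^{-cT\xi^2}\qquad\text{for }|\xi|\le\varepsilon .
\end{equation}
For $z$ near $s_0$ with $\Re z>0$, we have $\Re k>0$, and we define
$$G(z)=\int_0^\infty e^{-kx}\eta_z(x)\dd x=\frac{\langle\phi_z,e^{\alpha x}\rangle}{\langle\phi_z,\phi_z\rangle}.$$

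\begin{lem}\label{inv}
We have
\begin{equation}\label{left}
\dP_b(\wh b_T\le d)=\frac1{2\pi i}\int_{\cC_T}e^{-T\Lambda(z)}\,\frac{G(z)}{z}\dd z+e^{-T\Lambda(s_0)}\cO(T^{-\infty}).
\end{equation}
If $b^*<d<b$ and $\kappa=(b-d)/2$, we also have
\begin{equation}\label{right}
\dP_{2d-b}(\wh b_T\ge d)=\frac1{2\pi i}\int_{\cC_T}e^{-T\Lambda(z)}\,\frac{G(z)}{\kappa-z}\dd z+e^{-T\lambda(b)}\cO(T^{-\infty}).
\end{equation}
\end{lem}

Near the origin, $G(z)$ is of order $z^{-\nu_z}$. The logarithms come from the variation of this exponent. From here on, $\lambda$, $\nu$ and $K$ stand for their values at $b$.

\begin{lem}\label{sing}
There are numbers $r_n$ and polynomials $p_n$ of degree at most $n$ such that, for every $M$, on the half-disc $\{\Re z>0,\ |z|\le2\varepsilon\}$,
$$G(z)=K\Gamma(\nu)\,(k'(0)z)^{-\nu}\sum_{0\le n<M+\nu+1}z^np_n(\log z)+\sum_{0\le n<M}r_nz^n+R_M(z),$$
where $R_M^{(j)}(z)=\cO(|z|^{M-j})$ for $0\le j\le M$. We have $p_0=1$, and $p_1$ has slope $-k'(0)\gamma$.
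\end{lem}

The four lemmas are proved in Section 4.

\subsection{Proof of Theorem \ref{SLDP}(i)}

Here $G(z)/z$ is holomorphic near $s_0$ and positive at $s_0$. By \eqref{gauss}, moving $\cC_T$ to the line $\Re z=s_0$ changes \eqref{left} by a term which is exponentially small compared with $e^{-T\Lambda(s_0)}$. Since $\Lambda'(s_0)=0$ and $\Lambda''(s_0)<0$, the saddle point method \cite[Chapter 4]{O} gives the expansion, with
$$c=\frac{G(s_0)}{s_0\sqrt{-2\pi\Lambda''(s_0)}}.$$

\subsection{Proof of Theorem \ref{SLDP}(ii) and (iii)}

Assume $b^*<d<b$, so that $\mu>0$ and $s_0=0$. For complex $a$, let
$$J_T(a)=\frac1{2\pi i}\int_{\cC_T}e^{T(\lambda-\Lambda(z))}z^{-a}\dd z .$$
The function $\zeta=\lambda-\Lambda(z)=\mu z+\cO(z^2)$ is a local coordinate. It maps $\cC_T$ to a path which passes upwards on the right of the origin and which, by \eqref{gauss}, has both ends in $\{\Re\zeta\le-c\}$. We can write
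$$z^{-a}\dd z=\mu^{a-1}\zeta^{-a}\sum_{n\ge0}g_n(a)\zeta^n\dd\zeta,$$
where the $g_n$ are entire and $g_0=1$. Watson's lemma for loop integrals \cite[Chapter 4]{O} allows us to apply Hankel's formula $\frac1{2\pi i}\int e^{T\zeta}\zeta^{-a}\dd\zeta=T^{a-1}/\Gamma(a)$ term by term. So, locally uniformly in $a$,
\begin{equation}\label{J}
J_T(a)=(\mu T)^{a-1}\left[\sum_{n=0}^{p}\frac{g_n(a)}{\Gamma(a-n)\,T^n}+\cO(T^{-p-1})\right].
\end{equation}
The bracket is holomorphic in $a$, so Cauchy's estimates allow us to differentiate \eqref{J}. Each derivative in $a$ inserts a factor $-\log z$ in the integral and raises the degree in $\log T$ by at most one. Formula \eqref{J} also shows that $J_T(1)=1+\cO(T^{-\infty})$, and that $J_T(-n)=\cO(T^{-\infty})$ for integers $n\ge0$.

We insert Lemma \ref{sing} in \eqref{left} and multiply by $e^{\lambda T}$. The function $R_M(z)/z$ has $M-1$ bounded derivatives, and $\Lambda'$ is bounded away from zero on $\cC_T$. After $M-1$ integrations by parts, its contribution is $\cO(T^{1-M})$, the boundary terms being exponentially small by \eqref{gauss}. The terms $r_nz^n$ contribute $r_0+\cO(T^{-\infty})$, which accounts for $D$.

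The term $n=0$ of the first sum contributes $K\Gamma(\nu)k'(0)^{-\nu}J_T(\nu+1)$. This is $K(\tau T)^\nu/\nu$ times a series in $1/T$ starting with $1$. The term of index $n$ contributes $T^{\nu-n}$ times a series in $1/T$ whose coefficients have degree at most $n$ in $\log T$. A term of relative size $(\log T)/T$ can only come from $n=1$, through $k'(0)\gamma J_T'(\nu)$. Its coefficient is
$$k'(0)\gamma\;\frac{\mu^{\nu-1}/\Gamma(\nu)}{\mu^{\nu}/\Gamma(\nu+1)}=\frac{\nu\gamma}{\tau}.$$
As $M$ is arbitrary, (iii) follows.

We treat \eqref{right} in the same way, expanding $(\kappa-z)^{-1}$ at the origin. The terms $r_nz^n$ now contribute $\cO(T^{-\infty})$. The leading term is
$$\frac{K\Gamma(\nu)}{\kappa\,k'(0)^{\nu}}J_T(\nu)\sim\frac{K(\tau T)^{\nu-1}}{\kappa\,k'(0)}=\frac{2bK}{(b-d)^2}(\tau T)^{\nu-1},$$
and the relative coefficient of $(\log T)/T$ is $(\nu-1)\gamma/\tau$. This is an expansion under $\dP_{2d-b}$. If now the true parameter $b$ satisfies $d>\max(b,0)$, put $\bar b=2d-b$. Then $\bar b^{\,*}<0<d<\bar b$ and $2d-\bar b=b$. Applying the above to $(\bar b,d)$ proves (ii).

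\subsection{Proof of Theorem \ref{SLDP}(iv)}

Now $\mu=0$ and $\zeta=\sigma^2z^2/2+\cO(z^3)$, so $z$ is a holomorphic function of $\sqrt\zeta$. The image of $\cC_T$ is again a loop around the origin with both ends in $\{\Re\zeta\le-c\}$, and
$$z^{-a}\dd z=\frac12\Big(\frac{\sigma^2}2\Big)^{(a-1)/2}\zeta^{-(a+1)/2}\sum_{n\ge0}\tilde g_n(a)\zeta^{n/2}\dd\zeta,\qquad\tilde g_0=1 .$$
Hence \eqref{J} is replaced by
$$J_T(a)=\frac12\Big(\frac{\sigma^2T}{2}\Big)^{(a-1)/2}\left[\sum_{n=0}^p\frac{\tilde g_n(a)}{\Gamma((a+1-n)/2)\,T^{n/2}}+\cO(T^{-(p+1)/2})\right].$$
We insert Lemma \ref{sing} in \eqref{left} once more. By \eqref{gauss}, the remainder $R_M$ contributes $\cO(T^{-M/2})$. The terms $r_nz^n$ give a series in $T^{-1/2}$, which accounts for the $D_n$. The first sum gives the $P_n$ as before. Its leading term is $K\Gamma(\nu)k'(0)^{-\nu}J_T(\nu+1)$, which yields the stated prefactor.

\subsection{Proof of Theorem \ref{rigid}}

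We already know that $\nu$ is analytic and that $\delta_-\le2\nu\le\delta_+$.

\medskip\noindent\emph{Step 1: the two limits.} Let $\varrho_b$ be the law of $y=bx$ under the probability measure proportional to $e^{-bx/4}\psi_bm\dd x$. Pairing $\cH_b\psi_b=\lambda\psi_b$ with $e^{-(1/4+v)bx}$, for $v>-1/4$, gives
\begin{equation}\label{test}
\int\Big[\big(\tfrac12+v\big)\big(\delta(y/b)-2vy\big)-\nu(b)\Big]e^{-vy}\varrho_b(\mathrm dy)=0 .
\end{equation}
For $v=0$, this reads $2\nu(b)=\int\delta(y/b)\varrho_b(\mathrm dy)$. So both limits follow if the family $(\varrho_b)_{b>0}$ is tight in $(0,\infty)$.

For $v=-1/8$, \eqref{test} gives $\int ye^{y/8}\dd\varrho_b\le6\delta_+\int e^{y/8}\dd\varrho_b$. Two increasing functions of $y$ are nonnegatively correlated, so $\int y\dd\varrho_b\le6\delta_+$. This is tightness at infinity. Next, let $F(v)=\int e^{-vy}\dd\varrho_b$ and $v_0=\delta_+/\delta_-$. For $v\ge v_0$, \eqref{test} gives
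$$-\frac{F'(v)}{F(v)}\ge\frac{\delta_-}{2v}-\frac{\delta_+}{2v(1+2v)}\ge\frac{\delta_-}{4v}.$$
Thus $F(v)\le(v_0/v)^{\delta_-/4}$ for all $b$, which is tightness at zero.

\medskip\noindent\emph{Step 2: constant $\delta$.} Here $\phi_z=e^{-\beta x/4}$, so $\nu=\delta/2$ and $G(z)=(\beta/(2k))^{\delta/2}$. This is $z^{-\nu}$ times a holomorphic function. In Lemma \ref{sing}, the $p_n$ are constant and the $r_n$ vanish, which proves (i).

\medskip\noindent\emph{Step 3: if $\nu$ is constant on an interval, then $\delta$ is constant.} By analyticity and Step 1, we then have $\lambda(b)=b\delta(0)/2$ for all $b>0$. Let $f=\delta-\delta(0)$ and choose $\ell>0$ with $|f(x)|\le\ell x$. The function $u_b=e^{bx/4}\psi_b$ is positive, it grows at most polynomially by Lemma \ref{tail}, and it solves
\begin{equation}\label{ode}
2xu''+(\delta-bx)u'=\frac b2fu .
\end{equation}
Equivalently, $(xme^{-bx/2}u')'=\frac b4me^{-bx/2}fu$. With the conditions at the origin, this becomes
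\begin{equation}\label{volt}
u(0)=1,\qquad u'(x)=\frac b4\int_0^x\frac{m(y)f(y)}{xm(x)}\,e^{b(x-y)/2}u(y)\dd y .
\end{equation}
The function $xm(x)$ is increasing, so the fraction is at most $\ell$ in modulus. By Picard iteration, \eqref{volt} has a unique continuous solution $u_b$ for every \emph{complex} $b$. It is entire in $b$ and satisfies
\begin{equation}\label{type}
|u_b(x)|\le e^{|b|x/2}\cosh\big(x\sqrt{\ell|b|}/2\big).
\end{equation}
We fix $x$ and show that $b\mapsto u_b(x)$ is bounded on three rays.

If $\arg b=\pm2\pi/3$, then $\Re b=-|b|/2$, and \eqref{volt} gives $|u_b'(x)|\le\ell\sup_{[0,x]}|u_b|$. By Gronwall's lemma, $|u_b(x)|\le e^{\ell x}$.

If $b\ge8\ell$ is real, let $g=u_b'/u_b$ and $x_b=4\delta_+/b$. At any point $x>x_b$ where $g=\ell$, equation \eqref{ode} gives
$$2xg'=\frac b2f+(bx-\delta)\ell-2x\ell^2\ge\ell\Big(\frac{bx}4-\delta_+\Big)>0 .$$
If $g\ge\ell$ at some point beyond $x_b$, then $g\ge\ell$ from that point on, which contradicts the polynomial growth of $u_b$. Hence $g<\ell$ on $(x_b,\infty)$. On $[0,x_b]$, the bound \eqref{type} is uniform in $b\ge8\ell$. So $0<u_b(x)\le Ce^{\ell x}$, with $C$ independent of $b$.

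The three rays cut the plane into sectors of opening $2\pi/3<\pi$, and $b\mapsto u_b(x)$ is of exponential type by \eqref{type}. By the Phragm\'en-Lindel\"of principle it is bounded, so it is constant and equal to $u_0(x)=1$. Then \eqref{ode} gives $f=0$.

\medskip\noindent\emph{Step 4: conclusion.} Let $\delta$ be nonconstant. By Step 3, $\nu$ is constant on no interval. If $\lambda$ were affine on an interval, it would be affine on $(0,\infty)$ with $\lambda(0+)=0$, and $\nu$ would be constant. Finally, the zeros of the analytic function $(\nu-1)\nu'$ are isolated. For any other $b$, the map $d\mapsto\gamma(b,d)$ is strictly monotone on $(-\infty,b)$, so it vanishes at most once. Hence $\nu\gamma$ and $(\nu-1)\gamma$ are nonzero almost everywhere, and this is preserved by the linear change of variables $(b,d)\mapsto(2d-b,d)$. This proves (ii).

\section{Proof of technical lemmas}

\subsection{Proof of Lemma \ref{op}}

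For $b=0$, equation \eqref{sde} defines a one-dimensional diffusion with speed density $m$. The origin is an entrance or an instantaneously reflecting boundary, and the law depends continuously on the starting point. The process is symmetric on $\mathbb L^2(m)$, with Dirichlet form $\mathcal E(f)=\int2x|f'|^2m\dd x$.

The function $(\delta(x)-\delta(0))/\sqrt x$ is bounded. By Girsanov's theorem, the law of the process on $[0,t]$ has a density with respect to that of the squared Bessel process of dimension $\delta(0)$, and the second moment of this density is bounded uniformly in the starting point. For starting points in $[0,R]$, the transition density of the squared Bessel process is at most $Cy^{\delta(0)/2-1}e^{-y/(4t)}\le Cm(y)$. The Cauchy-Schwarz inequality gives
\begin{equation}\label{point}
\sup_{x\le R}\dE_{0,x}|f(X_t)|\le C_{t,R}\|f\| .
\end{equation}
Since $\Re V_z\ge-|\Re\alpha|\delta_+$, the bound on $Q_1^z$ follows. The continuity of $Q_1^zf$ is obtained by approximating $f$ with continuous compactly supported functions.

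By \eqref{point}, the operator $\mathbf 1_{[0,R]}e^{tL}$ is Hilbert-Schmidt. We also have $\|f-e^{tL}f\|^2\le t\,\mathcal E(f)$. So the space on which $\mathcal E(f)+\int(1+x)|f|^2m$ is finite embeds compactly in $\mathbb L^2(m)$. On this space, the forms $\mathcal E(f)+\int V_z|f|^2m$, $z\in\Omega$, are closed and sectorial. They define a holomorphic family of type (B) with compact resolvent, and $e^{-tH_z}$ is holomorphic in $z$ in operator norm \cite[Chapters VII and IX]{K}. The Feynman-Kac formula $Q_t^z=e^{-tH_z}$ extends from real to complex $z$ by analytic continuation.

For real $s$, the semigroup is positivity improving. Hence $\Lambda(s)$ is simple with a positive eigenfunction, and both extend holomorphically \cite[Chapter VII]{K}. The same argument applies to the family $\cH_b$. The relation $\phi_z=e^{\Lambda(z)}Q_1^z\phi_z$ gives holomorphy in $C[0,R]$ and $\phi_s(0)>0$, so the normalization is possible. Finally, $\phi_z$ is a weak solution of the eigenvalue equation, hence it is $C^2$ on $(0,\infty)$. Test functions equal to one near the origin give $xm\phi_z'\to0$.

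\subsection{Proof of Lemma \ref{tail}}

The function $u=e^{\beta x/4}\phi_z$ solves
$$\mathcal Du:=2xu''+(\delta-\beta x)u'+\big(\Lambda(z)-(\alpha+\beta/4)\delta\big)u=0 .$$
Let $q=\nu_z-\delta_\infty/2$, so that $\beta q=\Lambda(z)-(\alpha+\beta/4)\delta_\infty$. By \eqref{hyp}, $\mathcal D(x^{q-j})$ equals $\beta jx^{q-j}$ plus an asymptotic series in lower powers of $x$. We can therefore choose holomorphic coefficients $e_j(z)$ recursively, with $e_0=1$, such that
$$u_N=x^q\sum_{j\le N}e_jx^{-j}\qquad\text{satisfies}\qquad\chi:=\frac{\mathcal Du_N}{2xu_N}=\cO(x^{-N-2}).$$
Put $\omega=xme^{-\beta x/2}u_N^2$. The equation $\mathcal D(u_Nh)=0$ is equivalent to $(\omega h')'=-\omega\chi h$. It holds as soon as
$$h(x)=1-\int_x^\infty\frac1{\omega(y)}\int_y^\infty\omega(t)\chi(t)h(t)\dd t\dd y .$$
Here $|\omega(x)|$ is comparable to a power of $x$ times $e^{-x\Re\beta/2}$. So, on bounded functions on $[R,\infty)$, the integral operator has norm $\cO(R^{-N-1})$, uniformly in $z$. For large $R$, there is a solution $h=1+\cO(x^{-N-1})$, holomorphic in $z$.

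A second solution of $\mathcal Du=0$ is $u_Nh\int_R^x(\omega h^2)^{-1}$. It is equivalent to a nonzero multiple of a power of $x$ times $e^{\beta x/2}$, so the condition $\phi_z\in\mathbb L^2(m)$ excludes it. Thus $u=A(z)u_Nh$. Evaluating at $x=R$ shows that $A$ is holomorphic, and positive for real $z$. By \eqref{hyp}, the function $m$ has a full expansion $c\,x^{\delta_\infty/2-1}(1-\delta_1/(2x)+\cdots)$. Multiplying the two expansions gives that of $\eta_z$.

At $z=0$, the recursion gives $be_1=b\delta_1/2-2q(q-1)-\delta_\infty q$. Therefore
$$\frac{a_1(0)}{a_0(0)}=e_1-\frac{\delta_1}2=-\frac{2q(\nu-1)}{b},$$
which vanishes if $\nu=1$.

\subsection{Proof of Lemma \ref{inv}}

Let $s=s_0+1/T$ and $z=s+i\xi$. The first three steps show that, uniformly in $\xi\in\dR$,
\begin{equation}\label{unif}
\Phi_T(z)=\mathbf 1_{\{|\xi|\le\varepsilon\}}\,e^{-T\Lambda(z)}G(z)+\cO\big(e^{-T(\Lambda(s_0)+c)}\big).
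\end{equation}

\noindent\emph{Step 1: entering $\mathbb L^2(m)$.} The function $e^{\alpha x}$ in \eqref{Phi} need not be square integrable. Let $y$ solve the logistic equation $y'=y(\beta(s)-2y)$ with $y(0)=k(s)\ge c/T$. It is bounded uniformly in $T$, and $y(r)\ge3\beta(s)/8$ at time $r=C\log T$ if $C$ is large. The function $a=\beta(s)/4-y$ satisfies $a(0)=\alpha(s)$ and $a'=2a^2-\beta(s)^2/8$. By It\^o's formula, if $C'\ge\delta_+\sup|a-\alpha(s)|$, the process
$$\exp\Big(a(r-t)X_t-\int_0^tV_s(X_u)\dd u-C't\Big),\qquad0\le t\le r,$$
is a supermartingale under $\dP_{0,x}$. Hence $f_z=Q_r^z(e^{\alpha x})$ satisfies
\begin{equation}\label{fz}
|f_z|\le Q_r^s(e^{\alpha(s)x})\le T^Ce^{-\beta(s)x/8}.
\end{equation}
Thus $\|f_z\|\le T^C$, and $\Phi_T(z)=Q_1^zQ^z_{T-r-1}f_z(0)$ with absolute convergence. By Lemma \ref{op}, the functional $f\mapsto Q_1^zf(0)$ is bounded uniformly in $\xi$ and $T$.

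\medskip\noindent\emph{Step 2: $|\xi|\le\varepsilon$.} The largest eigenvalue of the self-adjoint operator $Q_1^{s_0}$ is simple and isolated, and $Q_1^z$ is norm continuous in $z$. For small $\varepsilon$, we thus have in $\mathbb L^2(m)$
$$Q_t^zf=e^{-t\Lambda(z)}\frac{\langle\phi_z,f\rangle}{\langle\phi_z,\phi_z\rangle}\,\phi_z+\cO\big(e^{-t(\Lambda(s_0)+c)}\|f\|\big).$$
By symmetry, $\langle\phi_z,f_z\rangle=e^{-r\Lambda(z)}\langle\phi_z,e^{\alpha x}\rangle$, the use of Fubini's theorem being justified by \eqref{fz}. Taking $t=T-r-1$ and decreasing $c$ to absorb the powers of $T$, we obtain \eqref{unif}.

\medskip\noindent\emph{Step 3: $|\xi|>\varepsilon$.} We use Wei's form of the Gearhart-Pr\"uss theorem \cite{W}: if $A$ is an m-accretive operator on a Hilbert space, then
$$\|e^{-tA}\|\le e^{\pi/2-t\Psi},\qquad\text{where }\Psi=\inf\{\|(A-i\theta)f\|:\theta\in\dR,\ f\in D(A),\ \|f\|=1\}.$$
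We apply it to $A=H_z-\Lambda(s)$. Since $\Lambda(s)=\Lambda(s_0)+\cO(1/T)$, it suffices to bound $\Psi$ from below, uniformly for $|\xi|>\varepsilon$ and large $T$.

If this fails, there are $s_n\to s_0$, $|\xi_n|>\varepsilon$, $\theta_n\in\dR$ and unit vectors $f_n$ such that
\begin{equation}\label{quasi}
\big\|\big(H_{s_n}-\Lambda(s_n)-i(\xi_nw+\theta_n)\big)f_n\big\|\to0 .
\end{equation}
Let $\mathcal E_n\ge0$ be the quadratic form of $H_{s_n}-\Lambda(s_n)$. Taking the real part of the scalar product with $f_n$, we get $\mathcal E_n(f_n)\to0$. By the compact embedding of Section 4.1 and lower semicontinuity, a subsequence of $(f_n)$ converges in $\mathbb L^2(m)$ to a nonzero multiple of $\phi_{s_0}$.

For $g\in C_c^\infty(0,\infty)$, the Cauchy-Schwarz inequality gives $\mathcal E_n(f_n,g)\to0$. So \eqref{quasi} implies $\langle(\xi_nw+\theta_n)f_n,g\rangle\to0$. We divide by $|\xi_n|+|\theta_n|>\varepsilon$ and extract a further subsequence. This yields $(\xi w+\theta)\phi_{s_0}=0$ for some real $\xi,\theta$ with $|\xi|+|\theta|=1$. That is impossible, because $\phi_{s_0}>0$ and $w$ is not constant. The proof of \eqref{unif} is complete.

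\medskip\noindent\emph{Step 4: inversion.} Let $h=e^{-\sqrt T}$, let $Z$ be an independent standard Gaussian variable, and put $\cS^\pm=\cS_T+h^2Z\pm h$. Outside an event of probability at most $2\exp(-h^{-2}/2)$, we have $\cS^-<\cS_T<\cS^+$. So it is enough to prove \eqref{left} for the two probabilities
$$\dP_b(\cS^\pm\le0)=\frac1{2\pi i}\int_{\Re z=s}\Phi_T(z)\,e^{h^4z^2/2\mp hz}\,\frac{\dd z}{z}.$$
The integral of $|e^{h^4z^2/2\mp hz}/z|$ along the line is $\cO(\sqrt T)$, so the error term of \eqref{unif} is negligible. On $\cC_T$, we have $e^{h^4z^2/2\mp hz}=1+\cO(h)$, and $|G(z)/z|\le T^C$ by \eqref{k} and Lemma \ref{tail}. Together with \eqref{gauss}, this proves \eqref{left}.

By \eqref{gir}, $\dd\dP_{2d-b}/\dd\dP_b=e^{-\kappa\cS_T}$. Hence $\dE_{2d-b}[e^{(\kappa-z)\cS_T}]=\Phi_T(z)$. The same argument, applied to $-\cS_T$ with the Laplace variable $\kappa-z$, proves \eqref{right}.

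\subsection{Proof of Lemma \ref{sing}}

We may assume that $\Re\nu_z\le\nu+1$ for $|z|\le3\varepsilon$. Take $N>M+\nu+1$. By Lemma \ref{tail},
$$G(z)=\sum_{j<N}a_j(z)\,E(\nu_z-j,k)+\int_0^\infty e^{-kx}\rho_z(x)\dd x,\qquad E(a,k)=\int_1^\infty x^{a-1}e^{-kx}\dd x .$$
Here $\rho_z(x)$ is holomorphic for $|z|<3\varepsilon$, and it is bounded by $Cm(x)$ on $(0,1]$ and by $Cx^{\nu-N}$ on $[1,\infty)$. On the closed half-disc we have $\Re k\ge0$, and each derivative in $z$ costs at most a factor $C(1+x)$. The last integral therefore has $M$ continuous derivatives there. By Taylor's formula, it is a polynomial plus an admissible remainder.

For the other terms, we use
\begin{equation}\label{E}
E(a,k)=\Gamma(a)k^{-a}-\sum_{n\ge0}\frac{(-k)^n}{n!\,(a+n)} .
\end{equation}
Let $v=\nu_z-\nu$, which is holomorphic and $\cO(z)$. By \eqref{k}, $k^{j-\nu_z}$ is the product of a holomorphic function and of
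$$z^{j-\nu}\sum_{l\ge0}\frac{(-v\log z)^l}{l!}.$$
If $\nu-j$ is not a nonpositive integer, then $\Gamma(\nu_z-j)$ and the series in \eqref{E} are holomorphic at $z=0$. So $E(\nu_z-j,k)$ has an expansion of the required type.

If $\nu-j=-n$ with $n\ge0$ an integer, the poles in \eqref{E} cancel. We are left with a holomorphic function, a holomorphic multiple of $k^{j-\nu_z}$, and the extra term
$$\frac{(-k)^n}{n!}\sum_{l\ge1}\frac{v^{l-1}(-\log k)^l}{l!}.$$
Its $l$-th summand is $z^{-\nu}z^{j+l-1}$ times a polynomial of degree at most $l$ in $\log z$, with holomorphic coefficients. Since $j\ge\nu\ge1$, this is again of the required type.

These expansions also hold in a sector wider than the half-plane, so Cauchy's estimates give the bounds on the derivatives of their remainders. When $\nu$ is an integer, we absorb the terms $r_nz^n$ in the first sum. With this convention the coefficients are unique, so they do not depend on $M$.

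The leading term is $K\Gamma(\nu)(k'(0)z)^{-\nu}$. The extra term can contribute to $z^{1-\nu}\log z$ only if $j=\nu=1$, and it then carries the factor $a_1(0)=0$. So the slope of $p_1$ comes from $j=0$ alone, and equals $-\partial_z\nu_z$ at $z=0$. We have $\beta'(0)=-4d/b$, and \eqref{pert} gives $4\nu=\pi_b(\delta+bx)-4b\nu'(b)$. Therefore
$$b\,\partial_z\nu_z\big|_{z=0}=-\pi_b(\delta+dx)+k'(0)\delta_\infty+\frac{4d\nu}{b}=k'(0)\big(\delta_\infty-\pi_b(\delta)\big)-4d\nu'(b)=b\,k'(0)\gamma ,$$
which completes the proof.

\begin{thebibliography}{99}

\bibitem{BaR} R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. \emph{Ann. Math. Statist.} 31 (1960), 1015--1027.

\bibitem{Be} C. Bennewitz. A proof of the local Borg-Marchenko theorem. \emph{Comm. Math. Phys.} 218 (2001), 131--132.

\bibitem{BCS} B. Bercu, L. Coutin and N. Savy. Sharp large deviations for the non-stationary Ornstein-Uhlenbeck process. \emph{Stochastic Process. Appl.} 122 (2012), 3393--3424. arXiv:1111.6086.

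\bibitem{BRi} B. Bercu and A. Richou. Large deviations for the Ornstein-Uhlenbeck process with shift. \emph{Adv. in Appl. Probab.} 47 (2015). arXiv:1311.7039.

\bibitem{BRo} B. Bercu and A. Rouault. Sharp large deviations for the Ornstein-Uhlenbeck process. \emph{Theory Probab. Appl.} 46 (2002), 1--19.

\bibitem{dR} M. du Roy de Chaumaray. Sharp large deviations for the drift parameter of the explosive Cox-Ingersoll-Ross process. \emph{Theory Probab. Appl.} 65 (2020), 454--469. Numbering as in arXiv:1806.08160.

\bibitem{FS} G. Ferr\'e and G. Stoltz. Large deviations of empirical measures of diffusions in weighted topologies. \emph{Electron. J. Probab.} 25 (2020). arXiv:1906.09411.

\bibitem{GGN} I. Gallagher, Th. Gallay and F. Nier. Spectral asymptotics for large skew-symmetric perturbations of the harmonic oscillator. \emph{Int. Math. Res. Not.} (2009), 2147--2199.

\bibitem{K} T. Kato. \emph{Perturbation Theory for Linear Operators}, second edition. Springer, 1976.

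\bibitem{KM} I. Kontoyiannis and S. P. Meyn. Spectral theory and limit theorems for geometrically ergodic Markov processes. \emph{Ann. Appl. Probab.} 13 (2003), 304--362.

\bibitem{NV} P. E. Ney and A. N. Vidyashankar. Harmonic moments and large deviation rates for supercritical branching processes. \emph{Ann. Appl. Probab.} 13 (2003), 475--489.

\bibitem{O} F. W. J. Olver. \emph{Asymptotics and Special Functions}. Academic Press, 1974.

\bibitem{W} D. Wei. Diffusion and mixing in fluid flow via the resolvent estimate. \emph{Sci. China Math.} 64 (2021), 507--518.

\bibitem{Z} M. Zani. Large deviations for squared radial Ornstein-Uhlenbeck processes. \emph{Stochastic Process. Appl.} 102 (2002), 25--42.

\end{thebibliography}

\end{document}
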